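\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\OPT}{\operatorname{OPT}}
\title{Rank-Blind List Update with Per-Page Maximum Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list update with per-page maximum delay, requests can be postponed, and
one access clears a page at the price of its rank. The $5$-competitive rule
of Lu, Ren, and Liu compares waiting with this price. We ask whether the
price has to be known. A \emph{blind} algorithm learns which page is waiting
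only after it has committed to the access.

For linear delay we give a deterministic blind algorithm that is strictly
$4$-competitive against the unrestricted offline optimum. It runs one timer,
adds $1/2$ whenever another page becomes pending, and serves all pending
pages when the timer expires. A second blind rule, which reads each penalty
function on arrival, has a constant ratio for page-specific superadditive
penalties with hard deadlines.

The form of the waiting cost is essential. If linear delays are added over
requests, or if waiting accrues at calendar rates not known in advance, the
optimal deterministic blind ratio on $m$ pages is $\Theta(\sqrt m)$. In these
two models, a deterministic algorithm that sees page names but times its
accesses from $M<m$ bits of history has ratio $\Omega(\sqrt{m/(M+1)})$. This
bound is tight up to a factor $O(\sqrt{\log m})$.
\end{abstract}

\section{Introduction}\label{sec:intro}
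A buffer in front of a self-organizing list can save searches. While a
request waits in the buffer, further requests for the same page join it, and
a single search answers all of them. The buffer has to decide how long this
waiting is worthwhile.

Lu, Ren, and Liu~\cite{lrl} formalized this decision as \emph{list update
with per-page maximum delay}. An access pays the rank of its page and the
longest wait among the requests it clears. Their algorithm is a rent-or-buy
rule. It lets a page wait for two thirds of its current rank and then applies
move-to-front (MTF). This rule is strictly $5$-competitive.

The rule reads a rank before paying for it. In a linked list, however, the
rank is what the search discovers. A buffer that treats searches as
indivisible operations would need its own record of the list order to run the
rule. We ask whether the buffer can do without this information.

An isolated rent-or-buy decision suggests that it cannot. The hidden price
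lies anywhere between $1$ and the list length $m$, and a fixed waiting
threshold misjudges one of these extremes by a factor of at least $\sqrt m$.
But the prices in a list are related to one another. A page that has been
moved to the front becomes expensive again only after many other pages are
accessed. If each of those accesses takes some time, then an offline schedule
pays for that time whenever it keeps the page waiting. We show that this
relation can replace all knowledge of ranks.

\subsection{Our contributions}
We call an algorithm \emph{blind} if it is told the page of a pending request
only after committing to serve that request. The offline optimum remains
unrestricted.
\begin{itemize}
\item \textbf{Factor four from one timer.}
For linear delay, a deterministic blind algorithm is strictly
$4$-competitive (Theorem~\ref{thm:timer}). Its service times depend only on
when the number of pending pages increases. The best factor we know of in the
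literature is the factor $5$ of~\cite{lrl}, which uses ranks.
\item \textbf{Nonlinear penalties and deadlines.}
A second deterministic blind rule is strictly $150$-competitive for
page-specific superadditive penalties with hard deadlines. It is
$150\kappa^2$-competitive in both request-specific models of~\cite{lrl} with
heterogeneity $\kappa$ (Theorem~\ref{thm:token}). This rule reads a request's
penalty function when the request arrives.
\item \textbf{Waiting costs that require ranks.}
For request-additive linear delay, and for calendar rates not known in
advance, the optimal deterministic blind ratio is $\Theta(\sqrt m)$. If page
names are visible, a deterministic constant ratio in these models still needs
$\Omega(m)$ bits of history for timing (Theorem~\ref{thm:limits}). Thus the
waiting models that all receive factor $5$ in~\cite{lrl} differ sharply in
the information they require.
\end{itemize}

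\subsection{Our techniques: replacing rank by elapsed time}
\paragraph{Why the existing charge is unavailable.}
The analysis in~\cite{lrl} isolates the online accesses that occur before the
comparator has served the same request. Each such access is charged to the
waiting that preceded it, which is proportional to its rank. A blind
algorithm may pay rank $m$ after waiting for half a time unit. The comparator
must then be charged for what it does afterwards.

\paragraph{Why one timer suffices.}
Our potential gives a page a negative term while the comparator still owes an
access to it. We split costs and potential among pairs of pages. Some pairs
exceed their allowance for factor $4$, but only when both pages lie in the
same online batch. Within a batch, the total excess is bounded by a negative
definite quadratic form in four page counts, together with linear terms.

\paragraph{Why different penalties need tokens.}
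A common timer would force a patient page to be served as often as an urgent
one. The second rule lets every pending page reserve a point in time, away
from the other reservations. These points certify the comparator's waiting
cost. A paging argument at every cache size then bounds the online access
cost by this certificate.

\subsection{What the guarantees assume}
All upper bounds hold on every finite input without an additive term. The
lower bounds concern deterministic algorithms and allow an additive constant.
Table~\ref{tab:results} compares the two information models.

\begin{table}[htbp]
\centering\small
\begin{tabularx}{\linewidth}{@{}Xll@{}}
\toprule
Waiting cost & With ranks~\cite{lrl} & Blind \\
\midrule
Linear per-page maximum & $5$ & $4$ \\
Page-specific superadditive, with deadlines & $5$ & $150$ \\
Bounded or arrival-ordered heterogeneity & $3+2\kappa$ & $150\kappa^2$ \\
Calendar rates, not known in advance & $5$ & $\Theta(\sqrt m)$ \\
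Request-additive linear delay & $5$ (by the same proof) & $\Theta(\sqrt m)$ \\
\bottomrule
\end{tabularx}
\caption{Deterministic guarantees. The blind bounds in the second and third
rows use penalty functions revealed on arrival.}\label{tab:results}
\end{table}

\subsection{Related work and information models}
\paragraph{Classical list update.}
Sleator and Tarjan~\cite{st} introduced the inversion potential for MTF and
the phase comparison between caches of different sizes. Splitting list costs
among pairs goes back to Bentley and McGeoch~\cite{bm}. Reading an MTF list
as a family of caches is the stack view of Mattson et al.~\cite{mgst}. We use
all of these tools. The model, its episodes, and the distinction between
marked and unmarked episodes come from~\cite{lrl}.

\paragraph{Other delayed list models.}
Azar, Lewkowicz, and Vainstein~\cite{alv} let one scan serve an entire
prefix. They obtain factors $24$ for time windows and $336$ for delays. Ai,
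Li, and Stein~\cite{als} charge a separate access for every request. For
delays they prove factor $5$, and a deterministic lower bound of $2+\sqrt3$
when future delay costs are hidden. Their potentials also contain terms that
are temporarily negative. The delay algorithms of both papers use list
positions, and their service operations differ from ours.

\paragraph{Timers for a whole queue.}
For covering with maximum delay, Lu, Ren, and Liu~\cite{cover} clear the
queue when its oldest age reaches an estimate of the batch price. Their ratio
is $\rho+1$ when the estimate is accurate within a factor $\rho$. Our timer
has the same form. Here, however, the batch price can exceed the timer length
by a factor $2m$, and every pending page pays for its own waiting.

\paragraph{Limited information.}
Levy, Touitou, and Rosenberg~\cite{ltr} study paging with unknown fixed
weights that are learned from samples. List ranks keep changing, and our two
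rules use no feedback about them. Restrictions on the memory of online
algorithms were studied by Raghavan and Snir~\cite{rs}, and restrictions on
storing names by Bein and Larmore~\cite{bl}.

\paragraph{Organization.}
Sections~\ref{sec:model}--\ref{sec:limits} describe the model, the two rules,
and the limits of blind timing. Sections~\ref{sec:proof-timer}--\ref{sec:proof-limits}
contain the proofs.

\section{The Model and Its Hidden Ranks}\label{sec:model}
There are $m$ pages in a given initial order. A finite sequence of requests
arrives over time. Accessing a pending page costs its rank, counted from one,
and clears all its requests. The page may then move forward for free. Any
other adjacent exchange costs one. Operations are instantaneous, and all
requests must eventually be cleared.

An \emph{episode} of a page lasts from an arrival that finds the page idle
until its next access. Under linear delay an episode $I$ pays its length
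$|I|$. Equivalently, each pending page pays one per time unit. We write $C$
for the cost of accesses and exchanges and $D$ for the waiting cost.
Subscripts $A$ and $O$ refer to the algorithm and to a feasible comparator.
Their current ranks are $r_A$ and $r_O$. An algorithm is \emph{strictly
$R$-competitive} if $\ALG\le R\OPT$ on every input.

\paragraph{Blind algorithms.}
A blind algorithm sees which requests belong to the same pending episode. It
also sees their arrival times, penalties, and deadlines. It learns the page
of an episode only when it \emph{releases} that episode. It may release
several episodes together, and must access all of them at that instant. It
may remember everything about released episodes. Our blind algorithms never
use this memory for timing.

\paragraph{Conventions for the comparator.}
We assume that $O$ makes no free moves. An access at rank $r$ followed by a
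move through $h$ positions costs the same as $h$ exchanges followed by an
access at rank $r-h$. Let $n_O$ be the number of accesses by $O$.

Events with equal timestamps are ordered as arrivals, then actions of $O$,
then actions of $A$. A \emph{moment} is a time together with a position in
this order. As in~\cite{lrl}, an online episode is \emph{marked} if $O$
accesses its page during the episode. An unmarked episode $I$ lies inside one
comparator episode of the same page, which we denote by $J(I)$.

\section{One Timer for All Pages}\label{sec:timer}
The first rule grants half a time unit for each page that becomes pending.
When the granted time runs out, it \emph{flushes} the buffer. One pending
page is \emph{newer} than another if its episode started later. Simultaneous
starts are ordered arbitrarily.

\begin{algorithm}[htbp]
\caption{One-Timer Flush}\label{alg:timer}
\begin{algorithmic}[1]
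\State Let $n$ be the number of pending pages and $t_0$ the start of the
oldest pending episode.
\State At each time $t$, register all arrivals first.
\If{$n>0$ and $t=t_0+n/2$}
\State Release all pending episodes and access their pages in list order.
\State Use free moves to leave these pages at the front, newest first.
\EndIf
\end{algorithmic}
\end{algorithm}

Each search in a flush simply stops at the first page that is still pending.
Before the $i$th search, the $i-1$ pages already served occupy the first
$i-1$ positions. The next page still has its original rank, and a forward
move inserts it among them. Hence a flush of a set $S$ costs
$\sum_{p\in S}r_A(p)$, with all ranks measured before the flush.

\begin{theorem}[One-timer guarantee]\label{thm:timer}
For linear per-page maximum delay, Algorithm~\ref{alg:timer} is blind and
strictly $4$-competitive.
\end{theorem}

\paragraph{An arrival can extend everyone's wait.}
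Start from $[P,Q,R,T]$. A request for $R$ at time $0$ sets the timer to
$1/2$. A request for $P$ at time $1/4$ moves it to $1$. A second request for
$R$ at time $1/2$ leaves it unchanged, and a request for $T$ at time $3/4$
moves it to $3/2$. The flush accesses $P,R,T$ for $1+3+4=8$ and produces
$[T,P,R,Q]$. The waiting cost is $3/2+5/4+3/4=7/2$.

\paragraph{A potential for accesses that are still owed.}
Immediately after a flush, let $H$ be the set of pages pending in $O$. Let
$\operatorname{inv}$ count the pairs of pages outside $H$ whose orders differ
in the two lists. The proof uses
\begin{equation}\label{eq:potential}
 \Phi=\operatorname{inv}+\sum_{p\in H}\Bigl(r_A(p)-\tfrac75\,r_O(p)\Bigr).
\end{equation}
The negative term borrows against the access that $O$ must still make. The
positive term grows as other pages pass $p$. Each of them has added half a
unit to the timer, and $O$ pays for keeping $p$ pending during that time.

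\section{Penalties That Differ Between Pages}\label{sec:token}
Now each request $v$ reveals on arrival a penalty function $f_v$ and possibly
a hard deadline. Every $f_v$ is continuous, nondecreasing, unbounded, and
zero at zero. An access at time $t$ pays the maximum of $f_v(t-a_v)$ over the
requests it clears, where $a_v$ is the arrival time.

We assume that there is a $\kappa\ge1$ with the following property. For
requests $u,v$ to the same page with $a_u\le a_v$, including $u=v$,
\begin{equation}\label{eq:regular}
 f_v(x)\le\kappa f_u(x)
 \quad\text{and}\quad
 \frac{f_v(x)}{x}\le2\kappa\,\frac{f_u(y)}{y}
 \qquad(0<x\le y).
\end{equation}
A nondecreasing superadditive function satisfies
$F(y)\ge\lfloor y/x\rfloor F(x)\ge yF(x)/(2x)$. So~\eqref{eq:regular} holds
with $\kappa=1$ when each page has one superadditive function. It also holds
in the two request-specific models of~\cite{lrl}. In the first,
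$F_p\le f_v\le\kappa F_p$ for a superadditive page baseline $F_p$. In the
second, all $f_v$ are superadditive and the first inequality
in~\eqref{eq:regular} is assumed.

\paragraph{The token rule.}
Every pending episode owns a \emph{token}, which is a point on the time line.
Suppose that an episode starts at time $s$ with a request whose function is
$f$. Put $\tau(k)=\min\{x:f(x)=k\}$. Simultaneous starts are handled one at a
time.
\begin{enumerate}
\item Choose the least integer $k\ge1$ for which $(s,s+\tau(k)]$ contains
fewer than $k$ tokens.
\item Divide this interval into $k$ equal half-open cells. Put the new token
at the midpoint of an empty cell.
\item Release the episode at time $s+\tau(k)$, or earlier if one of its
deadlines expires. Delete its token and move its page to the front.
\end{enumerate}
At most $m-1$ other tokens exist, so $k\le m$ and every episode ends. The
rule does not need to know $\kappa$.

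\begin{theorem}[Token guarantee]\label{thm:token}
Suppose that penalty functions are revealed on arrival and satisfy the
assumptions above. With arbitrary hard deadlines, the token rule is blind and
satisfies
\[
 \ALG\le(1+2\kappa)(50\,C_O+32\kappa D_O)
\]
against every feasible comparator. In particular, it is strictly
$150\kappa^2$-competitive.
\end{theorem}

\section{Where Ranks Are Needed}\label{sec:limits}
Both rules rely on time passing at a comparable cost throughout a page's
offline episode. Two natural models lack this property. In both, an access
still clears all pending requests of one page.

Under \emph{request-additive linear delay}, every request pays its own
waiting time. Under the \emph{calendar rates} of~\cite{lrl}, an episode
$[s,t]$ of page $p$ pays $\int_s^t w_p$. The rate $w_p$ is nonnegative and
locally integrable, with infinite tail integrals. The algorithm observes only
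the penalties accrued by its pending episodes.

We also consider algorithms that see page names but remember little. Call an
episode \emph{lone} if nothing else is pending at its start and no later
request arrives before it ends. An algorithm has \emph{timing memory $M$} if
the length of every lone episode is determined by three things: its page, its
penalty as a function of age, and an $M$-bit summary of the history before
its start. No restriction is placed on how the list is rearranged. For
example, the rule of~\cite{lrl} has timing memory $O(m\log m)$.

\begin{theorem}[Information needed for timing]\label{thm:limits}
Let $m\ge2$. The following statements hold both for request-additive linear
delay and for calendar rates not known in advance.
\begin{enumerate}
\item Every deterministic blind algorithm has competitive ratio at least
$\frac12\sqrt m$. Some deterministic blind algorithm is strictly
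$(2+2\sqrt m)$-competitive.
\item For $0\le M<m$, every deterministic algorithm with timing memory $M$
has ratio at least $\frac12\sqrt{m/(M+1)}$. Some such algorithm is strictly
$O\bigl(\sqrt{m\log m/(M+1)}\bigr)$-competitive.
\end{enumerate}
\end{theorem}

\paragraph{Scope of the lower bounds.}
The additive construction uses rapidly growing bursts of requests, so its
bound is in terms of $m$ alone. Neither information model permits a paid
partial search that probes a rank before the service time is chosen.

\paragraph{What remains to improve.}
We do not show that $4$ is tight. On one page, requests spaced slightly more
than $1/2$ apart give Algorithm~\ref{alg:timer} a ratio approaching $3$,
against a comparator that serves them all at the end. The constant $150$ has
not been optimized. Randomized blind algorithms are not covered by
Theorem~\ref{thm:limits}.

\section{The one-timer comparison}\label{sec:proof-timer}
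Fix a comparator $O$. Delete every request that does not open an online
episode. The run and cost of the algorithm are unchanged. Keep all actions of
$O$, including accesses that now clear nothing. Its pending sets can only
shrink, so its cost does not increase. We work with this reduced input,
including in the definition of $\Phi$.

Cut the execution into \emph{windows} immediately after each flush. A last
window, with no flush, contains the remaining actions of $O$. We prove that
in every window
\begin{equation}\label{eq:window}
 \operatorname{cost}(A)+\Delta\Phi-4\operatorname{cost}(O)\le0.
\end{equation}

Fix a window. Let $S$ be its flushed set, empty in the last window, and let
$n=|S|$. Each page of $S$ has exactly one request in the window, and other
pages have none. Let $H$ and $H'$ be the pending sets of $O$ at its start and
end. Every page has one of the following types.
\begin{center}\small
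\begin{tabular}{@{}lcccccccc@{}}
\toprule
Type & $1$ & $2$ & $2'$ & $3$ & $4$ & $5$ & $6$ & $7$\\
\midrule
In $S$ & yes & yes & yes & yes & yes & no & no & no\\
In $H$ & no & no & yes & yes & yes & yes & yes & no\\
In $H'$ & no & yes & yes & no & yes & yes & no & no\\
Accessed by $O$ & yes & either & yes & yes & no & no & yes & either\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Distributing the waiting cost}
For pages $x$ and $y$, possibly equal, put $u(x,y)=0$ if $y\notin S$. For
$y\in S$ put
\[
 u(x,y)=\begin{cases}
 1/2 & \text{if $x$ has type $1$ or $3$},\\
 -3/2 & \text{if $x$ has type $2$ or $2'$, and $y=x$ or $y$ is newer than $x$},\\
 -3/2 & \text{if $x$ has type $4$},\\
 -2 & \text{if $x$ has type $5$},\\
 0 & \text{otherwise}.
 \end{cases}
\]

\begin{lemma}[Waiting shares]\label{lem:shares}
Within the window, $D_A-4D_O\le\sum_{x,y}u(x,y)$.
\end{lemma}
\begin{proof}
We bound the contribution of each page $x$ by $\sum_yu(x,y)$. Every page of
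$S$ waits at most $n/2$ online. This handles types $1$ and $3$. Pages of
types $4$ and $5$ are pending in $O$ throughout the window, whose length is
at least $n/2$. They contribute at most $-3n/2$ and $-2n$, respectively.
Types $6$ and $7$ contribute at most zero.

Let $x$ have type $2$ or $2'$, and let its episode be the $i$th of the
window. It starts by time $t_0+(i-1)/2$, since otherwise the timer would have
expired. Its online wait is therefore $w\ge(n-i+1)/2$. Its request is still
pending in $O$ at the flush, so $O$ also pays at least $w$. The contribution
is at most $-3w\le-\frac32(n-i+1)$, as required.
\end{proof}

\subsection{The excess of a pair}
Assign an access cost to the accessed page and to the pairs it forms with
preceding pages, one unit each. Assign an exchange to its pair. A pair then
costs $A$ one if its rear page before the flush belongs to $S$, and zero
otherwise.

The potential splits in the same way. Each page of $H$ contributes $-2/5$ by
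itself. Writing $[\cdot]$ for an indicator, a pair contributes
\[
 \phi=\begin{cases}
 [\text{the two lists disagree on the pair}] & \text{if neither page is in }H,\\
 [z\text{ is first in }A]-\frac75[z\text{ is first in }O]
   & \text{if only the page $z$ is outside }H,\\
 -\frac25 & \text{if both pages are in }H.
 \end{cases}
\]
For distinct $x,y$, let $\sigma(x,y)$ be the pair's cost to $A$, plus
$\Delta\phi$, minus four times its cost to $O$. Its \emph{excess} is
\[
 e(x,y)=\sigma(x,y)+u(x,y)+u(y,x).
\]

\begin{lemma}[Pair excess]\label{lem:pair}
If $x$ or $y$ lies outside $S$, then $e(x,y)\le0$. Otherwise $e(x,y)$ is at
most the entry of
\[
 Q=\frac1{10}\begin{pmatrix}
 -10&1&4&10\\
 1&-9&1&5\\
 4&1&-6&0\\
 10&5&0&-20
 \end{pmatrix}
\]
indexed by their types, where type $2'$ is counted as type $2$.
\end{lemma}
\begin{proof}
If a page of the pair lies outside $S$, the sum $u(x,y)+u(y,x)$ is at most
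zero. It equals $-2$ when a page of type $5$ is paired with a page of $S$.
Inside $S$, with $2'$ counted as $2$, the sum is as follows.
\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Types & $u(x,y)+u(y,x)$\\
\midrule
$(1,1)$, $(1,3)$, $(3,3)$ & $1$\\
$(1,2)$, $(2,3)$ & $1/2$ if the type-$2$ page is newer, and $-1$ otherwise\\
$(1,4)$, $(3,4)$ & $-1$\\
$(2,2)$, $(2,4)$ & at most $-3/2$\\
$(4,4)$ & $-3$\\
\bottomrule
\end{tabular}
\end{center}

First suppose that $O$ pays for the pair. The algorithm pays at most one, and
the final $\phi$ is at most one. Thus
$\sigma\le-2-\phi_{\rm initial}$. This is always at most $-3/5$. It is at
most $-2$ for types $(1,1)$ and at most $-8/5$ for types $(3,3)$. Adding the
waiting shares gives every claimed bound.

Now suppose that $O$ pays nothing for the pair. Its order in $O$ is then
fixed; say that $x$ precedes $y$. Moreover $O$ does not access $y$, so $y$
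has type $2$, $4$, $5$, or $7$. Let $\alpha$ and $\alpha'$ indicate that $x$
precedes $y$ in $A$ before and after the flush. Initially
\[
 \phi=\begin{cases}
 1-\alpha & \text{if }y\notin H,\\
 \max\{\alpha,[x\in H]\}-\frac75 & \text{if }y\in H.
 \end{cases}
\]
The final value is given by the same formula with $\alpha'$ and $H'$.

\emph{Page $y$ has type $7$.} If $x\notin S$, nothing changes. If $x\in S$,
then $A$ pays $1-\alpha$ and $\alpha'=1$. In both cases $\sigma=0$.

\emph{Page $y$ has type $5$.} If $x\notin S$, then $A$ pays nothing,
$\alpha'=\alpha$, and $[x\in H']\le[x\in H]$. Hence $\sigma\le0$. If
$x\in S$, then $\sigma\le2$ and the waiting share is $-2$.

\emph{Page $y$ has type $2$ or $4$, and $x\notin S$.} Here $A$ pays $\alpha$
and $\alpha'=0$. For either type, the initial $\phi$ is at least
$\alpha-7/5$. The final $\phi$ is $[x\in H']-7/5$, so $\sigma\le[x\in H']$.
If $x\in H'$, then $x$ has type $5$ and the waiting share is $-2$. Thus
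$e\le0$.

\emph{Page $y$ has type $2$, and $x\in S$.} The initial $\phi$ is
nonnegative, so
\[
 \sigma\le\max\{\alpha',[x\in H']\}-\tfrac25.
\]
If $x$ has type $1$ or $3$ and $y$ is newer, then $\alpha'=0$ and
$e\le-2/5+1/2=1/10$. If $x$ has one of these types and $y$ is older, then
$e\le3/5-1$. If $x$ has type $2$, $2'$, or $4$, then
$e\le3/5-3/2=-9/10$.

\emph{Page $y$ has type $4$, and $x\in S$.} Now $\sigma\le2$ if $x\notin H$,
and $\sigma\le1$ if $x\in H$. For $x$ of type $1,2,2',3,4$, the excess is at
most $1,\frac12,-\frac12,0,-2$, respectively.
\end{proof}

\subsection{Summing over a batch}
\begin{proof}[Proof of Theorem~\ref{thm:timer}]
It remains to count the terms assigned to a single page $x$. They are its own
access units, the change in its own potential, and $u(x,x)$. For types
$1,2,2',3,4$, they total at most
\[
 1-4+\tfrac12,\qquad
 1-\tfrac25-\tfrac32,\qquad
 1-4-\tfrac32,\qquad
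 1-4+\tfrac25+\tfrac12,\qquad
 1-\tfrac32.
\]
For the remaining types they total at most zero.

Let $z=(a,b,c,d)^{\mathsf T}$ count the pages of types $1,2,3,4$, with type
$2'$ included in $b$. Summing the entries of $Q$ over unordered pairs of
distinct pages of $S$ gives
$\frac12z^{\mathsf T}Qz-\frac12\sum_iQ_{ii}z_i$. By Lemmas~\ref{lem:shares}
and~\ref{lem:pair}, the left side of~\eqref{eq:window} is at most
\begin{equation}\label{eq:form}
 \tfrac12z^{\mathsf T}Qz-2a-\tfrac9{20}b-\tfrac95c+\tfrac12d.
\end{equation}
Put $g=d-a/2-b/4$. Completing squares gives
\[
 -z^{\mathsf T}Qz
 =2g^2+\tfrac35\bigl(c-\tfrac23a-\tfrac16b\bigr)^2
  +\tfrac7{30}\bigl(a-\tfrac{25}{14}b\bigr)^2+\tfrac1{70}b^2.
\]
Therefore~\eqref{eq:form} is at most
\[
 -g^2+\tfrac12g-\tfrac74a-\tfrac{13}{40}b-\tfrac95c.
\]
If $a+b+c\ge1$, this is negative because $-g^2+g/2\le1/16$. Otherwise $g=d$
is an integer, and $-g^2+g/2\le0$. This proves~\eqref{eq:window}.

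The potential starts at zero. At the end $O$ has no pending page, so
$\Phi\ge0$. Summing over all windows gives $\ALG\le4(C_O+D_O)$.
\end{proof}

\section{The token comparison}\label{sec:proof-token}
We first bound the access cost of any MTF schedule without using the ranks of
its unmarked accesses. We then bound the two quantities that depend on the
tokens.

\subsection{A coupling without online ranks}
Let $A$ be a schedule that serves all requests, moves every accessed page to
the front, and makes no paid exchange. We record three standard facts.

First, the first online accesses to the requested pages cost at most $2C_O$
in total. Indeed, suppose that $h$ pages are requested and that their initial
ranks sum to $R_0$. These accesses cost at most $R_0+\binom h2\le2R_0$. If
$q$ initially precedes a requested page $p$, then $O$ either exchanges this
pair or pays for $q$ when accessing $p$. It also pays one unit for $p$
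itself. Hence $R_0\le C_O$.

Second, let $F_k$ count the other online accesses whose rank exceeds $k$. For
$k\ge1$, partition the online access sequence greedily into maximal blocks
with at most $k$ distinct pages. Call all blocks except the last
\emph{complete}. Each complete block has exactly $k$ distinct pages. A
repeated access within a block has rank at most $k$. So the first block
contributes nothing to $F_k$, and each later block contributes at most $k$.
Thus
\begin{equation}\label{eq:blocks}
 F_k\le k\cdot\#\{\text{complete blocks}\}.
\end{equation}

Third, let $c_j$ count the accesses of $O$ at ranks above $j$ together with
its exchanges between positions $j$ and $j+1$. Then
\begin{equation}\label{eq:layers}
 \sum_{j\ge1}c_j=C_O-n_O.
\end{equation}

\begin{lemma}[Priority coupling]\label{lem:coupling}
Give each comparator episode a real priority. Choose one moment in each
unmarked online episode $I$. Let $\iota(I)$ count the comparator episodes in
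progress at that moment whose priority is at least that of $J(I)$. Then
\[
 C_A\le50\,C_O-44\,n_O+8\sum_{I\ \mathrm{unmarked}}\iota(I).
\]
\end{lemma}
\begin{proof}
Fix $j\ge1$. Call a comparator episode \emph{deep} if its page has offline
rank above $j$ at some moment of the episode. Such an episode either ends
with an access above rank $j$ or contains an exchange bringing its page from
position $j+1$ to $j$. There are therefore at most $c_j$ deep episodes.

At every moment define a set $X$ of at most $2j$ pages. It consists of the
first $j$ pages of $O$ and the pages of the $j$ deep episodes in progress
with highest priority. Ties are broken in a fixed order, and all deep
episodes in progress are taken if there are fewer than $j$. An exchange
between positions $j$ and $j+1$ causes at most one entry into $X$ and one
exit. The same holds for the start or end of a deep episode. No other event
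changes $X$.

Call an online access a \emph{miss} if its page is outside $X$. Consider a
miss that ends an episode $I$ of page $p$. If $p$ was in $X$ at some moment
of $I$, then it left $X$ during $I$. Suppose that it was never in $X$ during
$I$. If $I$ is marked, then $O$ accessed $p$ above rank $j$ during $I$. If
$I$ is unmarked, then $J(I)$ is deep, and its exclusion at the chosen moment
implies $\iota(I)>j$.

Let $U_j$ count the unmarked episodes with $\iota(I)>j$. Online episodes of
one page are disjoint, so no exit or comparator access is used for two
misses. Consequently
\[
 \#\{\text{entries}\}+\#\{\text{misses}\}\le6c_j+U_j.
\]
Here exchanges and accesses account for at most $2c_j$, and the starts and
ends of deep episodes for at most $4c_j$.

Take $k=4j$. At the first access of a complete block, at least $2j$ of its
pages are outside $X$. Each of them enters $X$ or has a miss during the
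block. Inequality~\eqref{eq:blocks} now gives
\[
 F_{4j}\le2(6c_j+U_j).
\]

Let $U$ be the number of unmarked episodes. Each marked episode contains its
own comparator access, so $F_0\le n_O+U$. Also
$\sum_{j\ge1}U_j=\sum_I\iota(I)-U$, because $\iota(I)\ge1$. Since $F_k$ is
nonincreasing, equation~\eqref{eq:layers} yields
\begin{align*}
 C_A&\le2C_O+\sum_{k\ge0}F_k
 \le2C_O+4\sum_{j\ge0}F_{4j}\\
 &\le2C_O+4(n_O+U)+48(C_O-n_O)+8\Bigl(\sum_I\iota(I)-U\Bigr).
\end{align*}
This implies the claim.
\end{proof}

\subsection{Charging the tokens}
\begin{lemma}[Online waiting]\label{lem:online-wait}
The token rule satisfies $D_A\le2\kappa C_A$.
\end{lemma}
\begin{proof}
Consider an episode $I=[s,t]$ with function $f$ and chosen integer $k$. Let
$\nu(I)$ count the tokens that lay in $(s,t]$ just before $I$ placed its own.
We claim that $f(t-s)\le\nu(I)+1$. Otherwise
$\tau(\nu(I)+1)<t-s\le\tau(k)$. The integer $\nu(I)+1$ would then be smaller
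than $k$ and would pass the test in the first step, a contradiction. By the
first inequality in~\eqref{eq:regular}, the episode pays at most
$\kappa(\nu(I)+1)$.

Let $p$ be the page of $I$. A token counted by $\nu(I)$ belongs to an episode
$I'$ of another page $q$ that was pending when $I$ began.

If $I'$ is accessed first, then $q$ precedes $p$ when $I$ is accessed. Charge
the token to the unit that this access pays for $q$. That unit receives at
most one charge of this kind, since only one episode of $q$ was pending when
$I$ began.

If $I$ is accessed first, then $p$ precedes $q$ when $I'$ is accessed. Charge
the token to the unit that this access pays for $p$. Again the unit receives
at most one charge of this kind, since the token of $I'$ lies in at most one
interval $(s,t]$ of page $p$.

An access at rank $r$ thus receives at most $2(r-1)$ charges. Hence
$\sum_I(\nu(I)+1)\le2C_A$.
\end{proof}

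Give a comparator episode $J$ with penalty $D(J)$ the priority
$\rho(J)=D(J)/|J|$. Put $\rho(J)=0$ if $|J|=0$. An online episode ended by a
deadline is marked, because $O$ must meet the same deadline. Every unmarked
episode therefore runs for its full planned length and contains its token in
its interior. Choose a moment at the time of that token.

\begin{lemma}[Token packing]\label{lem:packing}
With these choices, $\sum_I\iota(I)\le4\kappa D_O+n_O$.
\end{lemma}
\begin{proof}
An unmarked episode $I$ with function $f$ has cell length
$\delta(I)=|I|/f(|I|)$. The oldest request $u$ of $J=J(I)$ arrived no later
than the start of $I$. Moreover $|J|\ge|I|$ and $D(J)\ge f_u(|J|)$. The
second inequality in~\eqref{eq:regular} shows that $\rho(J(I))>0$ and
\begin{equation}\label{eq:cell}
 \delta(I)\ge\frac1{2\kappa\rho(J(I))}.
\end{equation}

Let $I'$ be another unmarked episode, planned before $I$. Its token lies
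outside the cell chosen by $I$. If $I'$ was still pending, this follows from
the choice of the cell. Otherwise its token precedes the start of $I$. The
two tokens are thus at least $\delta(I)/2$ apart.

Now fix a comparator episode $J'$, and consider the episodes $I$ for which
$J'$ is counted in $\iota(I)$. Their tokens lie in $J'$, and
$\rho(J(I))\le\rho(J')$ for each of them. By~\eqref{eq:cell}, these tokens
are pairwise at least $1/(4\kappa\rho(J'))$ apart. Their number is at most
$4\kappa\rho(J')|J'|+1=4\kappa D(J')+1$. Summing over $J'$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:token}]
The release times use no page names, and all deadlines are met.
Lemmas~\ref{lem:coupling} and~\ref{lem:packing} give
$C_A\le50C_O+32\kappa D_O$. Lemma~\ref{lem:online-wait} gives
$\ALG\le(1+2\kappa)C_A$.
\end{proof}

\section{Lower bounds and matching rules}\label{sec:proof-limits}
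Throughout this section, waiting is request-additive or accrues at calendar
rates, as in Section~\ref{sec:limits}.

\subsection{An adversary with one pending page}
A \emph{trial} of integer slope $N$ on page $p$ is a lone episode whose
penalty at age $x$ is $Nx$. In the additive model it consists of $N$
simultaneous requests. In the calendar model it consists of one request, and
$w_p=N$ until the algorithm accesses $p$. All other rates are zero until the
last trial ends, and every rate equals one afterwards. Each trial ends in
finite time, since the algorithm must complete the input in which this trial
is the last and its penalty keeps growing.

Fix a deterministic algorithm. Put $s=1$ if it is blind, and $s=M+1\le m$ if
it has timing memory $M$. Set $W=\frac12\sqrt{ms}$. A trial is \emph{long} if
the algorithm pays penalty at least $W$, and \emph{short} otherwise.

\begin{lemma}[A small test set]\label{lem:test}
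There are a set $K$ of at most $s$ pages and an infinite set $\mathcal N$ of
slopes with the following property. Before any trial with slope in
$\mathcal N$, either some page of $K$ would give a long trial, or some page
of online rank above $m/2$ would give a short trial.
\end{lemma}
\begin{proof}
Let $L$ be the set of pages that would give a long trial. If $|L|<m/2$, its
complement contains a page of rank above $m/2$. It is enough to make $K$ meet
$L$ whenever $|L|\ge m/2$.

For a blind algorithm, $L$ is empty or contains all pages. Any one page
serves as $K$.

With timing memory $M$, each slope determines a family of at most $2^M$
possible sets $L$. There are finitely many families of sets of pages, so one
family occurs for an infinite set $\mathcal N$ of slopes. Draw $M+1$ pages
independently and uniformly. They avoid a fixed set of size at least $m/2$
with probability at most $2^{-M-1}$. By the union bound, some outcome meets
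every such set in the family.
\end{proof}

\begin{proposition}[Deterministic lower bound]\label{prop:lower}
The algorithm has competitive ratio at least $R^*=\frac12\sqrt{m/s}$, even if
an additive constant is allowed.
\end{proposition}
\begin{proof}
Fix $0<R<R^*$ and an additive constant $b$. Choose $n$ with
$(1-R/R^*)n>2Rm^2+b$, and then $\Lambda>R(2m^2+2Wn)+b$. Choose slopes
$N_1<\dots<N_n$ in $\mathcal N$ with
\[
 N_{i+1}\ge n(1+\Lambda)N_i/W.
\]
Start the first trial at time zero. Start trial $i>1$ exactly $1/N_i$ time
units after the preceding access. Trial $i$ has slope $N_i$, and its page is
supplied by Lemma~\ref{lem:test}. Stop after $n$ trials, or after the first
trial whose penalty exceeds $\Lambda$.

The comparator first moves $K$ to the front, at cost at most $m^2$, and never
rearranges again. It serves each long trial on arrival for at most $s$. It
postpones the short trials to one final sweep, which costs at most $m^2$. If
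the last trial has penalty above $\Lambda$, the sweep occurs when that trial
starts. Otherwise it occurs when the last trial ends.

A short trial $i$ adds at most $W$ to the comparator's waiting cost in the
calendar model. In the additive model it adds at most
\[
 W+N_i\sum_{\ell>i}\frac{1+\Lambda}{N_\ell}\le2W.
\]
With $n_1$ long and $n_2$ short trials, we obtain
\[
 \OPT\le2m^2+sn_1+2Wn_2\le2m^2+2Wn,
\]
where we used $s\le2W$. If some penalty exceeds $\Lambda$, this already gives
$\ALG>R\OPT+b$.

Otherwise all $n$ trials take place, and $\ALG\ge n$. A long trial costs the
algorithm at least $W=R^*s$. A short trial costs more than $m/2=R^*\cdot2W$
in exchanges and access. Thus $\ALG\ge R^*(\OPT-2m^2)$, and
\[
 \ALG-R\OPT\ge(1-R/R^*)\ALG-2Rm^2>b.\qedhere
\]
\end{proof}

\subsection{Thresholds that use little memory}
We use the move-to-front coupling of Lu, Ren, and Liu~\cite[Lemma~8.1]{lrl}.
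For any MTF schedule that serves all requests without paid exchanges, and any
feasible comparator with the same initial list, it states that
\begin{equation}\label{eq:lrl}
 C_A\le3C_O+2B_A.
\end{equation}
Here $B_A$ is the sum of the access ranks of the unmarked episodes. The
statement does not involve the waiting cost.

In both of our models, the penalties of the unmarked episodes sum to at most
$D_O$. For additive delay, each of their requests waits at least as long in
$O$. For calendar rates, the unmarked episodes of a page are disjoint
intervals during which that page is pending in $O$. With threshold
$\frac23r_A(p)$, this observation and~\eqref{eq:lrl} give the factor $5$ in
the last two rows of Table~\ref{tab:results}, exactly as in~\cite{lrl}.

\begin{proposition}[A fixed threshold]\label{prop:fixed}
Access each episode when its penalty reaches $\sqrt m$, and apply MTF. This
rule is blind, has timing memory zero, and is strictly
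$(2+2\sqrt m)$-competitive.
\end{proposition}
\begin{proof}
There are at most $D_O/\sqrt m$ unmarked episodes and at most $C_O$ marked
ones. Hence $B_A\le\sqrt m\,D_O$ and $D_A\le\sqrt m\,C_O+D_O$.
By~\eqref{eq:lrl},
$\ALG\le(3+\sqrt m)C_O+(1+2\sqrt m)D_O$.
\end{proof}

\begin{proposition}[Remembering a prefix]\label{prop:prefix}
Let $k=8q\le m$ for an integer $q\ge1$. Use threshold $r_A(p)$ when
$r_A(p)\le k$ and threshold $\sqrt{mk}$ otherwise, and apply MTF. This rule
has timing memory $k\lceil\log_2m\rceil$ and is strictly
$O(\sqrt{m/k})$-competitive.
\end{proposition}
\begin{proof}
The names of the first $k$ pages, in order, determine all thresholds. A
pending page's threshold never decreases, so every episode pays exactly its
final threshold. A rank is at most $\sqrt{m/k}$ times its threshold.
Therefore $B_A\le\sqrt{m/k}\,D_O$, and~\eqref{eq:lrl} gives
$C_A\le3C_O+2\sqrt{m/k}\,D_O$. If $G$ accesses have rank above $k$, then
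$D_A\le C_A+\sqrt{mk}\,G$. It remains to show that $G=O((C_O+D_O)/k)$.

We use the notation of Section~\ref{sec:proof-token}. First accesses
contribute at most $2C_O/k$ to $G$, and the others contribute $F_k$. In a
complete block, order the $8q$ pages by their first access in the block.
Consider these accesses for the last $4q$ pages. Each has rank above $4q$. If
at least $2q$ of them end unmarked episodes, those episodes pay at least
$8q^2$. There are at most $D_O/(8q^2)$ such blocks.

In every other complete block, at least $2q$ of these accesses end marked
episodes. Fix $1\le j\le q$. At least $q$ of their pages have offline rank
above $j$ at the start of the block. Take one such page. Both the start of
the block and a comparator access to the page occur after its previous online
access, if any, and before the online access under consideration. During this
span, $O$ either accesses the page above rank $j$ or exchanges it between
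positions $j$ and $j+1$.

Each comparator operation is used at most twice in this way. The number of
these blocks is therefore at most $2c_j/q$ for every $j\le q$. Averaging over
$j$ and using~\eqref{eq:layers} bounds it by $2C_O/q^2$. Finally,
inequality~\eqref{eq:blocks} gives $F_k\le(128C_O+8D_O)/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Proposition~\ref{prop:lower} gives both lower bounds.
Proposition~\ref{prop:fixed} gives the blind upper bound, and also the memory
bound when $M<8\lceil\log_2m\rceil$. For larger $M$, apply
Proposition~\ref{prop:prefix} with the largest multiple $k$ of $8$ such that
$k\lceil\log_2m\rceil\le M$.
\end{proof}

\section*{Disclosure}
This paper was produced by an AI system. Its proofs do not depend on
computation and have not been machine-checked.

\begin{thebibliography}{10}
\bibitem{als} I.~S. Ai, J.~Li, and C.~Stein.
List update with time windows and delays without batch-serving.
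arXiv:2611.17083, 2026.
\bibitem{alv} Y.~Azar, S.~Lewkowicz, and D.~Vainstein.
List update with delays or time windows.
In \emph{ICALP}, 2024. arXiv:2304.06565.
\bibitem{bl} W.~W. Bein and L.~L. Larmore.
Trackless online algorithms for the server problem.
\emph{Information Processing Letters}, 74:73--79, 2000.
\bibitem{bm} J.~L. Bentley and C.~C. McGeoch.
Amortized analyses of self-organizing sequential search heuristics.
\emph{Communications of the ACM}, 28(4):404--411, 1985.
\bibitem{ltr} O.~Levy, N.~Touitou, and A.~Rosenberg.
Online weighted paging with unknown weights.
In \emph{NeurIPS}, 2024.
\bibitem{lrl} T.~Lu, R.~Ren, and S.~Liu.
List update with per-page maximum delay.
arXiv:2611.13750, 2026.
\bibitem{cover} T.~Lu, R.~Ren, and S.~Liu.
Online covering with maximum delay under subadditive service costs.
arXiv:2609.32675, 2026.
\bibitem{mgst} R.~L. Mattson, J.~Gecsei, D.~R. Slutz, and I.~L. Traiger.
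Evaluation techniques for storage hierarchies.
\emph{IBM Systems Journal}, 9(2):78--117, 1970.
\bibitem{rs} P.~Raghavan and M.~Snir.
Memory versus randomization in on-line algorithms.
\emph{IBM Journal of Research and Development}, 38(6):683--707, 1994.
\bibitem{st} D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Communications of the ACM}, 28(2):202--208, 1985.
\end{thebibliography}
\end{document}
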